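# A Short Proof of Error Bounds for Identifying LFT Structured Descriptor Systems with Slow and Non-uniform Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract—** Zhou estimates the parameters of a descriptor system with a linear fractional transformation structure through two successive least squares fits, and bounds the bias, covariance and mean square error of the result. A short self-contained proof of these bounds is given here. The second fit is treated as a fixed rational map, which returns the true parameters on exact data and is Lipschitz nearby. The system is assumed stable and locally identifiable, the input a sum of distinct non-decaying modes, the noise uncorrelated, and the sampled transient square summable. Zhou's excitation condition is retained; in a single experiment it forces the input and the internal output to be scalar. The moments are conditional on an event of high probability. Two examples show that neither the conditioning nor the restriction on the transient, both implicit in the original, can be dropped. The excitation level need only tend to infinity, whereas the original theorem requires superlinear growth.

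**Index Terms—** Descriptor system, least squares, linear fractional transformation, non-uniform sampling, parameter estimation.

## I. Introduction

Descriptor models describe circuits, constrained mechanisms and interconnected plants in terms of their physical variables [2]. The unknown constants of such a model often enter through a linear fractional transformation (LFT) [3]. They may have to be estimated from samples that are unevenly spaced and too slow for the Nyquist criterion.

Steady-state responses suit this situation. In [4], the steady state produced by a signal generator is related to values of the transfer function. [5] carries this relation over to descriptor systems, and [6] estimates these values from data. [7] identifies continuous-time models from slow samples through two linear least squares problems, while [8] deals with irregular samples.

For LFT structured descriptor systems, Zhou [1] first estimates values of a transfer function matrix (TFM), and then fits the parameters to them. The main result, [1, Theorem 3], bounds the bias by a multiple of $f_s(N)^{-1/2}$, and the covariance and mean square error by multiples of $f_s(N)^{-1}$. Here $f_s(N)$ measures the excitation in $N$ samples. Its proof uses rank tests with null space bases, a Kronecker factorization of the perturbed regressor, an explicit formula for the parameter error, and the Borel–Cantelli lemma. Later, [9] studies parameter recovery from tangential interpolations, and [10], of which I have seen only the abstract, gives a related two-stage method for networks. I know of no other proof of the theorem.

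In this paper, those calculations are replaced by two observations.

- On exact data, any nearby solution of the second-step linear equation reproduces the true TFM values. A null vector of the regressor would thus give a segment of indistinguishable parameters, so identifiability yields full rank at once.
- The second step is therefore a smooth map near the exact data, and this map depends on neither the noise nor the sampling. A single Lipschitz constant transfers all three bounds from the first step, which itself needs only one singular value estimate.

The estimator and the rank criterion are Zhou's. Clearing a denominator to obtain a linear fit goes back to Levy [11], and passing errors through a smooth map is the idea of the delta method [12]. The contribution here is the shorter argument, which uses no result of [1].

The hypotheses are those of [1], with its growth condition relaxed and three points made explicit. The moments are conditional on a high-probability event, identifiability refers to a full neighbourhood of the true parameter, and the sampled transient is square summable. The proof in [1] relies on all three, and the theorem is false if any one is omitted. As in [1], the excitation condition restricts a single experiment to a scalar input and a scalar internal output.

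Section II sets out the model, Section III decomposes its output, and Section IV recalls the estimator. The main theorem is stated in Section V. Section VI contains the examples and Section VII concludes. Proofs are collected in the appendix.

Throughout, $\|\cdot\|$ is the Euclidean norm or its induced norm, $\|\cdot\|_F$ the Frobenius norm, and $\dagger$ the pseudo-inverse. $\mathbb E$ and $\mathbb P$ denote expectation and probability, and $\mathrm{col}$ denotes vertical stacking. FCR and FRR abbreviate full column rank and full row rank.

## II. Problem Formulation and Preliminaries

Consider the system
$$E\dot x=A(\theta)x+B(\theta)u,\qquad y=C(\theta)x+D(\theta)u, \tag{1}$$
in which
$$\begin{bmatrix}A(\theta)&B(\theta)\\ C(\theta)&D(\theta)\end{bmatrix}=\begin{bmatrix}A_{xx}&B_{xu}\\ C_{yx}&D_{yu}\end{bmatrix}+\begin{bmatrix}B_{xv}\\ D_{yv}\end{bmatrix}[I-P(\theta)D_{zv}]^{-1}P(\theta)\begin{bmatrix}C_{zx}&D_{zu}\end{bmatrix} \tag{2}$$
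and $P(\theta)=\sum_{l=1}^{m_\theta}\theta_lP_l\in\mathbb R^{m_v\times m_z}$. All the constant matrices are real and known, and $u$ and $y$ have dimensions $m_u$ and $m_y$. The symbol $\theta$ is reserved for the true parameter vector, and $\vartheta$ denotes a candidate. The TFM is
$$H(s,\vartheta)=C(\vartheta)[sE-A(\vartheta)]^{-1}B(\vartheta)+D(\vartheta).$$

The input comes from a known real generator
$$\dot\xi=\Xi\xi,\qquad u=\Pi\xi,\qquad \xi\in\mathbb R^{m_\xi}. \tag{3}$$
Let $\lambda_1,\dots,\lambda_m$ consist of the real eigenvalues of $\Xi$ and one member of each non-real conjugate pair. The initial states and the sampling instants $0<t_1<t_2<\cdots$ are deterministic.

**Assumption 1.** The matrix $I-P(\theta)D_{zv}$ is invertible. The pencil $sE-A(\theta)$ is regular, and its finite eigenvalues have negative real parts.

**Assumption 2.** The eigenvalues of $\Xi$ are distinct and have nonnegative real parts. Each matrix $\lambda_iE-A_{xx}$ is invertible.

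**Assumption 3.** The measurements are $y_m(t_k)=y(t_k)+n(t_k)$. The vectors $n(t_k)$ have zero mean, are mutually uncorrelated, and have covariance at most $\Sigma_n$. Write $\sigma=\|\Sigma_n\|$.

These follow from Assumptions 1–5 and 7 of [1]. Define the known matrices
$$\begin{bmatrix}G^i_{yv}&G^i_{yu}\\ G^i_{zv}&G^i_{zu}\end{bmatrix}=\begin{bmatrix}D_{yv}&D_{yu}\\ D_{zv}&D_{zu}\end{bmatrix}+\begin{bmatrix}C_{yx}\\ C_{zx}\end{bmatrix}(\lambda_iE-A_{xx})^{-1}\begin{bmatrix}B_{xv}&B_{xu}\end{bmatrix}.$$
The next identity is standard [3]. Its proof is included for completeness.

**Lemma 1.** Under Assumptions 1 and 2, for every $\vartheta$ near $\theta$ and every $i$, the matrix $I-G^i_{zv}P(\vartheta)$ is invertible and
$$H(\lambda_i,\vartheta)=G^i_{yu}+\overline H_i(\vartheta)G^i_{zu},\qquad \overline H_i(\vartheta):=G^i_{yv}P(\vartheta)[I-G^i_{zv}P(\vartheta)]^{-1}. \tag{4}$$

## III. System Output Decomposition

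By Assumption 2, $\xi(0)=\mathrm{Re}\sum_iq_i$, where $\Xi q_i=\lambda_iq_i$ and $q_i$ is real whenever $\lambda_i$ is. Hence
$$u(t)=\mathrm{Re}\sum_{i=1}^m u_i(t),\qquad u_i(t):=e^{\lambda_it}\Pi q_i .$$

**Theorem 1.** Under Assumptions 1 and 2, for $t>0$,
$$y(t)=\mathrm{Re}\sum_{i=1}^mH(\lambda_i,\theta)u_i(t)+y_t(t), \tag{5}$$
where the transient $y_t(t)$ decays exponentially.

In [1, Theorem 1], the steady state is instead expressed through a solution $X$ of $EX\Xi=AX+B\Pi$. Multiplying this equation by an eigenvector $q$ of $\Xi$ with eigenvalue $\lambda$ gives $Xq=(\lambda E-A)^{-1}B\Pi q$. Thus $(CX+D\Pi)q=H(\lambda,\theta)\Pi q$, which is the formula of that theorem. The matrix $X$ is not needed below.

## IV. Parametric and Nonparametric Estimation

Let $\mathcal K$ be the space of tuples $K=(K_1,\dots,K_m)$ of complex $m_y\times m_z$ matrices, with $K_i$ real whenever $\lambda_i$ is. Listing real and imaginary parts identifies $\mathcal K$ with $\mathbb R^d$, where
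$$d=m_ym_zm_\xi,\qquad \|K\|^2=\sum_i\|K_i\|_F^2 .$$
Real-linear maps to or from $\mathcal K$ are regarded as real matrices. Put $\overline H=(\overline H_i(\theta))_{i=1}^m\in\mathcal K$.

*The nonparametric step.* Define
$$R_NK=\mathrm{col}\Big\{\mathrm{Re}\sum_iK_iG^i_{zu}u_i(t_k)\Big\}_{k=1}^N,\qquad \overline y_N=\mathrm{col}\Big\{y_m(t_k)-\mathrm{Re}\sum_iG^i_{yu}u_i(t_k)\Big\}_{k=1}^N .$$
Equations (4) and (5) give the linear regression
$$\overline y_N=R_N\overline H+\mathrm{col}\{y_t(t_k)\}_{k=1}^N+\mathrm{col}\{n(t_k)\}_{k=1}^N . \tag{6}$$
Its least squares solution is $\widehat H_N=R_N^\dagger\overline y_N$.

*The parametric step.* For $K\in\mathcal K$, define the linear map $\Psi(K):\mathbb R^{m_\theta}\to\mathcal K$ by
$$\Psi(K)\vartheta=\big((G^i_{yv}+K_iG^i_{zv})P(\vartheta)\big)_{i=1}^m . \tag{7}$$
When $\Psi(K)$ is of FCR, the least squares solution of $\Psi(K)\vartheta=K$ is
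$$F(K)=[\Psi(K)^T\Psi(K)]^{-1}\Psi(K)^TK . \tag{8}$$
The parameter estimate is $\widehat\theta_N=F(\widehat H_N)$.

These are exactly the estimates of [1, Section IV], where the real and imaginary parts are written out separately.

## V. Properties of the Estimation Algorithm

Let $U_N$ be the real $m_um_\xi\times N$ matrix whose $k$th column stacks $u_i(t_k)$ for real $\lambda_i$, and $\mathrm{Re}\,u_i(t_k)$, $\mathrm{Im}\,u_i(t_k)$ for non-real $\lambda_i$. Three further assumptions are needed.

**Assumption 4.** In some neighbourhood of $\theta$ in $\mathbb R^{m_\theta}$, no $\vartheta\ne\theta$ satisfies $H(\lambda_i,\vartheta)=H(\lambda_i,\theta)$ for all $i$.

**Assumption 5.** Each $G^i_{zu}$ is of FRR, and $U_NU_N^T\ge f_s(N)I$ with $f_s(N)>0$ for all $N\ge N_0$. Write $g>0$ for the least singular value among the $G^i_{zu}$.

**Assumption 6.** $\tau^2:=\sum_{k\ge1}\|y_t(t_k)\|^2<\infty$.

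Assumption 4 is the identifiability hypothesis of [1], in the sense discussed after Theorem 3. Assumption 5 follows from the hypotheses of [1, Theorem 2], because $U_N$ is the matrix $\widetilde U(t_{1:N})$ of that paper with the rows of non-real modes doubled. Assumption 6 holds, by Theorem 1 and a geometric series, whenever $\inf_k(t_{k+1}-t_k)>0$. The proof in [1] uses this spacing condition when it treats the least sampling gap as a positive constant independent of $N$.

The following lemma is the heart of the argument.

**Lemma 2.** Under Assumptions 1, 2 and 4, $\Psi(\overline H)$ is of FCR and $F(\overline H)=\theta$. Moreover, there are $r,L>0$ such that $F$ is defined and $L$-Lipschitz on the ball $\|K-\overline H\|\le2r$.

The first step is an ordinary linear regression.

**Theorem 2.** Under Assumptions 1–3, 5 and 6, for $N\ge N_0$ one has $\widehat H_N-\overline H=b_N+w_N$, where $b_N$ is deterministic, $\mathbb Ew_N=0$, and
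$$\|b_N\|^2\le\frac{\tau^2}{g^2f_s(N)},\qquad \mathbb E\,w_Nw_N^T\le\frac{\sigma}{g^2f_s(N)}I,\qquad \mathbb E\|w_N\|^2\le\frac{d\sigma}{g^2f_s(N)} . \tag{9}$$

This contains the three bounds of [1, Theorem 2]. Combining it with Lemma 2 gives the main result.

**Theorem 3.** Let Assumptions 1–6 hold, and let $f_s(N)\to\infty$. Put $e_\theta(N)=\widehat\theta_N-\theta$ and
$$\kappa_c=2dL^2/g^2,\qquad \kappa_m=1+\tau^2,\qquad \kappa_e=\sqrt{\kappa_c(d\sigma+\kappa_m)} .$$
For every $\delta\in(0,1)$ there is an integer $N_\theta$ with the following property. For each $N\ge N_\theta$, there is an event $\Omega_N$ with $\mathbb P(\Omega_N)\ge1-\delta$ on which $\widehat\theta_N$ is defined and $\|e_\theta(N)\|\le L\|\widehat H_N-\overline H\|$, and for which
$$\big\|\mathbb E\{e_\theta(N)\mid\Omega_N\}\big\|\le\frac{\kappa_e}{\sqrt{f_s(N)}}, \tag{10}$$
$$\mathrm{Cov}\{e_\theta(N)\mid\Omega_N\}\le\frac{\kappa_c\,\sigma}{f_s(N)}I, \tag{11}$$
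$$\mathbb E\{\|e_\theta(N)\|^2\mid\Omega_N\}\le\frac{\kappa_c\,(m_ym_zm_\xi\,\sigma+\kappa_m)}{f_s(N)} . \tag{12}$$
If also $\sum_{N\ge N_0}1/f_s(N)<\infty$, then one event can be chosen for all $N\ge N_\theta$, and $\widehat\theta_N\to\theta$ with probability 1.

Inequalities (10)–(12) are those of [1, Theorem 3]. The constant $\kappa_c$ does not depend on the noise, so (11) is proportional to the noise level. Assumption 8 of [1] requires $f_s(N)\ge\kappa_sN^{1+\delta_s}$ with $\kappa_s,\delta_s>0$, so the last assertion applies under it as well. That assumption excludes multisine inputs, for which $f_s(N)=O(N)$, whereas (10)–(12) allow them.

In [1], the three inequalities are said to hold with probability at least $1-\delta$, although both sides of each are non-random. The proof there bounds a random gain on an event of that probability. Theorem 3 gives such a gain bound and takes the moments on that event. Example 1 below shows that the unconditional moments need not exist.

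Assumption 4 cannot be weakened. Suppose some $\vartheta\neq\theta$ near $\theta$ has the same TFM values. Cancelling the FRR factor $G^i_{zu}$ in (4) gives $\overline H_i(\vartheta)=\overline H_i(\theta)$, and then $\Psi(\overline H)(\vartheta-\theta)=0$ by (A1) in the appendix. The estimate is then undefined on exact data. Uniqueness within a prior set $\Theta$ implies Assumption 4 when $\theta$ is interior to $\Theta$, but not in general: take $P_1=P_2$ and let $\Theta$ lie on a coordinate axis.

Finally, the columns of $U_N$ are images of $\xi(t_k)$ under one linear map, so $\operatorname{rank}U_N\le m_\xi$. Assumption 5, like its counterpart in [1], therefore forces $m_u=1$ and then $m_z=1$. The proofs never use this fact. They apply unchanged when (6) and $U_N$ pool several experiments with the same $\Xi$, provided that the pooled samples satisfy Assumptions 3, 5 and 6.

## VI. Examples

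Consider $\dot x=(\theta-1)x+u$, $y=x$. This is (1)–(2) with $A_{xx}=-1$, $E=B_{xu}=B_{xv}=C_{yx}=C_{zx}=P_1=1$, and all $D$ matrices zero. Take $\Theta=(-1/2,1/2)$, $\theta=0$, $u(t)=e^t$ and $x(0)=3/2$. Then all four $G$ matrices equal $1/2$, $H(1,\vartheta)=1/(2-\vartheta)$ and $y_t(t)=e^{-t}$. Moreover,
$$f_s(N)=\sum_{k=1}^Ne^{2t_k},\qquad \widehat H_N=\frac{2}{f_s(N)}\Big(N+\sum_{k=1}^Ne^{t_k}n(t_k)\Big),\qquad F(K)=\frac{2K}{1+K}.$$
Let $t_0>0$ bound the settling time. Both examples below satisfy every stated hypothesis of [1, Theorem 3].

**Example 1 (conditioning is necessary).** Let $t_k=t_0+k$, and let the noise be independent standard Gaussian. Then $\widehat H_N$ has a continuous density that is positive at the pole $K=-1$ of $F$. Hence $\mathbb E|\widehat\theta_N|=\infty$ for every $N$. The same phenomenon is known for instrumental variable estimators [13].

**Example 2 (the transient must be restricted).** Let $t_k=t_0+\frac14\ln k$, with no noise. Then $f_s(N)$ is of order $N^{3/2}$, and
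$$e_\theta(N)=\frac{4N}{f_s(N)+2N}$$
is deterministic and of order $N^{-1/2}$. Thus $\sqrt{f_s(N)}\,e_\theta(N)\to\infty$, and (10) fails on every event of positive probability.

## VII. Conclusions

Under Assumptions 1–6 and unbounded excitation, the conditional error bounds for Zhou's estimate follow from a linear regression bound and the Lipschitz continuity of one rational map. Identifiability supplies the required rank directly, because the matching equation is linear in the parameters. The argument does not cover the case in which some $G^i_{zu}$ fails to be of FRR, since the first step then no longer determines $\overline H$.

## Appendix. Proof of Some Technical Results

**Proof of Lemma 1.** Put $P=P(\vartheta)$. By Assumptions 1 and 2 and continuity, $I-PD_{zv}$ and $\lambda_iE-A(\vartheta)$ are invertible for $\vartheta$ near $\theta$. For a given vector $u$, consider the equations
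$$\begin{aligned}\lambda_iEx&=A_{xx}x+B_{xv}Pz+B_{xu}u,\\ z&=C_{zx}x+D_{zv}Pz+D_{zu}u,\\ y&=C_{yx}x+D_{yv}Pz+D_{yu}u.\end{aligned}$$
Eliminate $z$, using $P(I-D_{zv}P)^{-1}=(I-PD_{zv})^{-1}P$. This leaves $[\lambda_iE-A(\vartheta)]x=B(\vartheta)u$ and $y=C(\vartheta)x+D(\vartheta)u$. So the solution is unique, and $y=H(\lambda_i,\vartheta)u$.

Eliminating $x$ instead leaves $(I-G^i_{zv}P)z=G^i_{zu}u$ and $y=G^i_{yv}Pz+G^i_{yu}u$. Uniqueness makes $I-G^i_{zv}P$ invertible, and comparing the two expressions for $y$ gives (4). ◇

**Proof of Theorem 1.** Omit the argument $\theta$. Since $\dot u_i=\lambda_iu_i$, the function
$$x_s=\mathrm{Re}\sum_i(\lambda_iE-A)^{-1}Bu_i$$
solves the state equation, and its output is the first term of (5). The difference $\eta=x-x_s$ solves $E\dot\eta=A\eta$ for $t>0$.

By the Weierstrass form [2], a regular pencil is equivalent to $\mathrm{diag}(sI-J,\ s\mathcal N-I)$, where $\mathcal N$ is nilpotent and the eigenvalues of $J$ are the finite eigenvalues of the pencil. The nilpotent component of $\eta$ vanishes for $t>0$, and $J$ is Hurwitz. Hence $y_t=C\eta$ decays exponentially. ◇

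**Proof of Lemma 2.** The $i$th component of the equation $\Psi(K)\vartheta=K$ reads
$$G^i_{yv}P(\vartheta)=K_i[I-G^i_{zv}P(\vartheta)].$$
For $\vartheta$ near $\theta$, Lemma 1 therefore gives
$$\Psi(K)\vartheta=K\iff K_i=\overline H_i(\vartheta)\ \text{ for all } i. \tag{A1}$$
In particular, $\Psi(\overline H)\theta=\overline H$. If $\Psi(\overline H)v=0$, then $\theta+\varepsilon v$ solves the same equation. For small $\varepsilon$ it has the same TFM values as $\theta$, by (A1) and (4). Assumption 4 forces $v=0$. Thus $\Psi(\overline H)$ is of FCR, and $F(\overline H)=\theta$.

By (8), $F$ is a rational map whose denominator $\det[\Psi(K)^T\Psi(K)]$ is nonzero at $\overline H$. It is therefore smooth near $\overline H$, and Lipschitz on a small closed ball centred there. ◇

**Proof of Theorem 2.** Given $K\in\mathcal K$, put $M_i=K_iG^i_{zu}$, so that $\|M_i\|_F\ge g\|K_i\|_F$. Let $M$ be the real block row made of $M_i$ for real $\lambda_i$, and of $[\mathrm{Re}\,M_i,\ -\mathrm{Im}\,M_i]$ for non-real $\lambda_i$. Then $R_NK$ stacks the columns of $MU_N$, and so
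$$\|R_NK\|^2=\|MU_N\|_F^2\ge f_s(N)\|M\|_F^2\ge g^2f_s(N)\|K\|^2 .$$
Hence $R_N^\dagger R_N=I$ and $\|R_N^\dagger\|^2\le1/(g^2f_s(N))$.

Apply $R_N^\dagger$ to (6), and set
$$b_N=R_N^\dagger\,\mathrm{col}\{y_t(t_k)\},\qquad w_N=R_N^\dagger\,\mathrm{col}\{n(t_k)\}.$$
The stacked transient has norm at most $\tau$. The stacked noise has zero mean and covariance at most $\sigma I$. This gives the first two bounds in (9), and taking the trace gives the third. ◇

**Proof of Theorem 3.** We may assume $\delta\le1/2$. With $r$ from Lemma 2, let $\Omega_N=\{\|w_N\|\le r\}$. By (9) and Markov's inequality,
$$\mathbb P(\Omega_N^c)\le\frac{d\sigma}{r^2g^2f_s(N)} . \tag{A2}$$
Choose $N_\theta\ge N_0$ such that, for all $N\ge N_\theta$, the right side is at most $\delta$ and $\|b_N\|\le r$. On $\Omega_N$, the points $\overline H$, $\overline H+b_N$ and $\widehat H_N$ all lie in the ball of Lemma 2. Thus, with the deterministic vector $\theta_N^\circ=F(\overline H+b_N)$,
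$$\|\widehat\theta_N-\theta\|\le L\|b_N+w_N\|,\qquad \|\widehat\theta_N-\theta_N^\circ\|\le L\|w_N\| . \tag{A3}$$

Since $\mathbb P(\Omega_N)\ge1/2$, every nonnegative random variable $Z$ satisfies $\mathbb E\{Z\mid\Omega_N\}\le2\,\mathbb EZ$. The first inequality of (A3), together with $\mathbb Ew_N=0$ and (9), gives
$$\mathbb E\{\|e_\theta(N)\|^2\mid\Omega_N\}\le2L^2\big(\|b_N\|^2+\mathbb E\|w_N\|^2\big)\le\frac{2L^2(\tau^2+d\sigma)}{g^2f_s(N)} .$$
This implies (12), and (10) follows by Jensen's inequality.

The variance in any unit direction is at most the mean square distance from any fixed point. The second inequality of (A3) therefore gives
$$\mathrm{Cov}\{e_\theta(N)\mid\Omega_N\}\le\mathbb E\{\|\widehat\theta_N-\theta^\circ_N\|^2\mid\Omega_N\}\,I\le\frac{2L^2d\sigma}{g^2f_s(N)}I ,$$
which is (11).

Finally, suppose $\sum1/f_s(N)<\infty$. Enlarge $N_\theta$ until the bounds (A2) sum to at most $\delta$ over $N\ge N_\theta$. The same argument then applies with each $\Omega_N$ replaced by $\bigcap_{N\ge N_\theta}\Omega_N$. Also $\mathbb E\sum_N\|w_N\|^2<\infty$ by (9), so $w_N\to0$ with probability 1. As $b_N\to0$, continuity of $F$ at $\overline H$ gives $\widehat\theta_N\to\theta$ with probability 1. ◇
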